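# How far can a regression model be reduced under rotational symmetry?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under rotational symmetry in the $x$-space, a regression model is reduced through its orbit index. One assumes few distinct eigenvalues (strata), or few components relevant for $y$, as in the partial least squares model. We find the point at which these assumptions cease to have observable content. The data are multinormal, $p/n$ has a positive limit, the signal-to-noise ratio is bounded, and the eigenvalues fill a fixed positive interval without large gaps or outliers. Every such regression is asymptotically indistinguishable, by invariant statistics, from one with $(1+o(1))\log n/(4\mu)$ relevant components and twice as many further strata. Here $\mu$ is a conformal modulus determined by the limiting spectrum and by $p/n$. If both spectrum and signal are spread over the interval, neither constant can be lowered.

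KEY WORDS: Conformal Modulus; Maximal Invariant; Model Reduction; Partial Least Squares Regression; Relevant Components; Rotation; Strata.

## 1 Introduction.

Most regression methods for collinear data are equivariant under rotation of the $x$-variables. Helland (n.d.) argues that estimation along an orbit of the rotation group has an optimal solution, so that further gains must come from reducing the orbit index. He proposes two reductions: that $\Sigma=\mathrm{Cov}(x)$ has few eigenspaces, called strata, and that $\beta$ has a non-zero component in only a few of them. The second is the population model of partial least squares (PLS). He also suggests estimating the index from the distribution of the maximal invariant, and leaves open how much this distribution can tell.

Roughly, the answer when $p$ is of the order of $n$ is as follows. The orbit index consists of the residual variance and two measures, the distribution of the eigenvalues and the distribution of the signal over them. The data reveal the Cauchy transforms of these measures outside a certain plane region, with errors $n^{-1}$ and $n^{-1/2}$ respectively. A reduced model makes the transforms rational, and rational approximation converges geometrically. So a logarithmic number of terms should exhaust what can be observed.

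We prove this, with exact constants, for multinormal data and regular spectra in a fixed interval (conditions (A)–(C) below). The main difficulty is to show that no invariant statistic whatever can see more. For this we bound the total variation distance between two orbits without using the likelihood, which is not available in closed form.

## 2 Reduced orbits and the main result.

We observe $n$ independent zero-mean multinormal units $(X,y)$, with $p$ predictors and parameter $\theta=(\Sigma,\beta,\sigma^2)$, where $\sigma^2$ is the residual variance. The group acts by $(X,y)\to(XQ,y)$, and we allow every orthogonal $Q$, reflections included. A maximal invariant is $(K,y)$, with $K=XX'$. Let $d(\theta,\theta^*)$ be the total variation distance between its distributions under $\theta$ and $\theta^*$.

In a basis of eigenvectors of $\Sigma$,

$$K=\sum_{j=1}^p\lambda_jZ_jZ_j',\qquad y=\sigma Z_0+\sum_{j=1}^p\alpha_jZ_j,\tag{1}$$

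where the $Z_j$ are independent $N(0,I_n)$ and $\alpha_j=\sqrt{\lambda_j}\,\beta_j\ge0$. The orbit is determined by $\sigma^2$ and

$$H_n=p^{-1}\sum_j\delta_{\lambda_j},\qquad \nu=\sum_j\alpha_j^2\delta_{\lambda_j}.$$

Say that $\theta$ has *type $(m,q)$* if (1) can be chosen so that, outside a set of at most $m$ indices, $\alpha_j=0$ and $\lambda_j$ takes at most $q$ values. Type $(m,p)$ is the PLS model with at most $m$ relevant components (Helland, 1990; Cook, Helland and Su, 2013). A parameter with $q$ strata, of which $m$ are relevant, has type $(m,q)$.

Fix $\Lambda=[a,b]$ with $0<a<b$, a probability measure $H$ on $\Lambda$, and $c>0$. Put

$$h(z)=c\int\frac{\lambda^2\,dH(\lambda)}{|\lambda-z|^2},\qquad D=\{z\in\mathbb C:h(z)>1\}.$$

The parameter depends on $n$, and we use the following conditions.

**(A)** $p/n\to c$, all eigenvalues lie in $\Lambda$, $H_n\to H$ weakly, and $\Lambda\subset D$. Also, $\sigma^2>0$ is fixed and $\beta'\Sigma\beta\le\tau$ for a fixed $\tau$.

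**(B)** The longest subinterval of $\Lambda$ without an eigenvalue has length $o(n^{-1/2})$.

**(C)** For some $\epsilon_n\to0$, every subinterval of $\Lambda$ of length $(\log n)^{-4}$ has mass at least $n^{-\epsilon_n}$ under both $H_n$ and $\nu$.

An isolated population eigenvalue $\lambda$ produces a sample outlier when $h(\lambda)<1$ (Baik, Ben Arous and Péché, 2005; Bai and Yao, 2012), so $\Lambda\subset D$ excludes such eigenvalues. This inclusion holds for every $c$ if $H$ has a density bounded below on $\Lambda$. It holds for every $H$ if $c>(b/a-1)^2$.

Under (A), $D$ is bounded and simply connected (Section 3). Define $\mu>0$ by requiring $D\setminus\Lambda$ to be conformally equivalent to the ring $1<|w|<e^\mu$, and put

$$\ell_n=\frac{\log n}{4\mu}.$$

**Theorem 1.**

*Fix $\epsilon>0$.*

*(a) Assume (A) and (B). If $m\ge(1+\epsilon)\ell_n$ and $q\ge(2+\epsilon)\ell_n$, there are parameters $\theta^*$ of type $(m,q)$ with $d(\theta,\theta^*)\to0$. They can be chosen with eigenvalues in $\Lambda$ and with the same $\sigma^2$ and $\beta'\Sigma\beta$ as $\theta$. If $q=p$, one can also keep $\Sigma^*=\Sigma$.*

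*(b) Assume (A) and (C). Suppose that $m\le(1-\epsilon)\ell_n$, or that $q\le(2-\epsilon)\ell_n$ and $m\le n^{o(1)}$. Then $d(\theta,\theta^*)\to1$ for every sequence $\theta^*$ of type $(m,q)$. No other restriction is placed on $\theta^*$.*

**Example.** Let $H$ have density proportional to $\lambda^{-2}\sqrt{(b-\lambda)(\lambda-a)}$, let $\lambda_j$ be its $j/p$-quantile, and let $\alpha_j^2=\tau/p$. Then (A)–(C) hold for every $c$. Write $z=(a+b)/2+(b-a)(w+1/w)/4$ with $|w|>1$. The semicircle measure $\lambda^2dH$ has Cauchy transform proportional to $1/w$, so $h(z)$ is proportional to $1/(|w|^2-1)$. Thus $D$ is an ellipse with foci $a$ and $b$, and $h(0)=c$ gives

$$e^{2\mu}=1+\frac{4c\sqrt{ab}}{(\sqrt b-\sqrt a)^2}.$$

For $p=n$ and $b=9a$ we get $\ell_n=\log n/\log16$, although the true model has $n$ strata and all are relevant.

Below, $C$ denotes constants not depending on $n$, inequalities are asserted for large $n$, and $O(n^{-\infty})$ means $O(n^{-A})$ for every $A$.

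## 3 The distance between orbits.

Put $D_s=\{h>s\}$ for $s$ near 1. The function $h$ is lower semicontinuous, is continuous off $\Lambda$, and vanishes at infinity. It decreases strictly in $|\mathrm{Im}\,z|$ and is monotone on each real half-line outside $\Lambda$. Hence $D_s$ contains $\Lambda$, is bounded and open, and consists of vertical segments symmetric about a real interval. In particular it is simply connected. For $s>1$ its closure lies in $D$. The set $\{h\ge1\}$ is compact and has interior $D$.

Let $\phi_s$ map $D_s$ conformally onto the unit disc, with $\phi_s(a)=0$ and positive derivative there. By symmetry $\phi_s(\Lambda)=[0,r_s]$. Let $\mu_s$ be the modulus of the disc slit along $[0,r_s]$. This is a continuous function of $r_s$, and $\mu_1=\mu$. Carathéodory's kernel theorem gives $r_s\to r_1$, so $\mu_s\to\mu$ as $s\to1$.

Let $b_k$ be the minimum of $\max_{[0,r_s]}|B|$ over Blaschke products $B$ of degree $k$. We use the classical fact that

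$$\lim_k b_k^{1/k}=\inf_k b_k^{1/k}=e^{-\mu_s}.\tag{2}$$

The limit is the hyperbolic capacity of the slit (Tsuji, 1959, Ch. III; Fisher and Micchelli, 1980), and it equals the infimum because $b_{k+l}\le b_kb_l$.

For a signed measure $\omega$ on $\Lambda$ define

$$\|\omega\|_s=\sup\Big\{\Big|\int f\,d\omega\Big|: f\text{ analytic and }|f|\le1\text{ on }D_s\Big\}.$$

Each such $f$ has a primitive bounded by $C$ on $D_s$, as is seen by integrating along one horizontal and one vertical segment. By Bernstein's theorem, $f$ is also within $C\rho_0^k$ on $\Lambda$ of a polynomial of degree less than $k$, for some $\rho_0<1$.

In the rest of this section and in the next, $s>1$ is fixed, with $\Lambda\subset D_s$.

**Proposition 1.**

*Assume (A). For each $n$ let $(\lambda_j(v),\alpha_j(v))_{j\le p}$, $0\le v\le1$, be an absolutely continuous path with $\lambda_j\in\Lambda$, $\sum\alpha_j^2\le\tau$ and $\sigma$ fixed. Suppose that:*

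*(i) The empirical distribution of the $\lambda_j(v)$ tends weakly to $H$, uniformly in $v$.*

*(ii) For almost every $v$ we have $\alpha_j\dot\lambda_j=0$ for all $j$, and $\alpha_j=\dot\alpha_j=\dot\lambda_j=0$ for all but at most $n^{3/4}$ indices.*

*(iii) The length $\int\sum_j(|\dot\lambda_j|+|\dot\alpha_j|)\,dv$ is at most $n^2$.*

*Then the distance $d$ between the endpoints is at most*

$$C\int_0^1\Big\{\sqrt n\,\Big\|\sum_j2\alpha_j\dot\alpha_j\delta_{\lambda_j}\Big\|_s+\log n\,\Big\|\sum_j\dot\lambda_j\delta_{\lambda_j}\Big\|_s\Big\}dv+O(n^{-\infty}).$$

The proof is in Appendix 1. It uses the irrelevant components to hide changes in the others. The next lemma, proved in Appendix 2, supplies enough of them.

**Lemma 1.**

*Assume (A) and fix $A>0$. There is a $\theta^*$ with the same $\Sigma$, $\sigma^2$ and $\beta'\Sigma\beta$ as $\theta$, and with $O(n^{2/3})$ non-zero $\alpha_j^*$, such that $d(\theta,\theta^*)+\|\nu-\nu^*\|_s=O(n^{-A})$.*

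**Corollary 1.**

*If $\theta$ and $\theta^*$ satisfy (A) and have the same $\Sigma$ and $\sigma^2$, then*

$$d(\theta,\theta^*)\le C\sqrt n\,\|\nu-\nu^*\|_s+O(n^{-\infty}).$$

**Proof.**

Apply Lemma 1 to both parameters. Then apply Proposition 1 to the path on which each $\alpha_j^2$ changes linearly. ∎

We also need a rational form of Gauss quadrature.

**Lemma 2.**

*For every positive measure $\omega$ on $\Lambda$ and every $k\ge1$ there is a positive measure $\omega^*$ on $\Lambda$, with the same mass and at most $k$ atoms, such that*

$$\|\omega-\omega^*\|_s\le C\,\omega(\Lambda)\,b_{k-1}^2.$$

*If $\omega$ has finite support and $2k$ atoms are allowed, they can be taken in that support.*

**Proof.**

Transfer $\omega$ to $[0,r_s]$ by $\phi_s$. Let $w_1,\dots,w_{k-1}$ be the zeros of a product attaining $b_{k-1}$. Let $\Theta$ be the Blaschke product with zeros $0,0,w_i,\bar w_i$, and put $V(w)=\prod_i(1-w_iw)(1-\bar w_iw)$. On $[0,r_s]$ we have $V>0$ and $|\Theta|\le b_{k-1}^2$.

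In the Hardy space $\mathcal H^2$ of the disc, the orthogonal complement of $\Theta\mathcal H^2$ is $\{P/V:\deg P<2k\}$, and it contains the constants. Gauss quadrature for $\omega/V$ gives a measure $\omega^*$ with at most $k$ atoms which agrees with $\omega$ on this space. Carathéodory's theorem gives one with at most $2k$ atoms in the support of $\omega$.

If $|f|\le1$, write $f=P/V+\Theta g$ with $\|g\|_{\mathcal H^2}\le1$. Then $|g|\le(1-r_s^2)^{-1/2}$ on $[0,r_s]$, and the bound follows. ∎

## 4 Construction of the reduced orbit.

We prove Theorem 1(a). We may take $m=\lceil(1+\epsilon)\ell_n\rceil$. Choose $s>1$ so that $(1+\epsilon/4)\mu_s>\mu$.

*The relevant components.* Apply Lemma 2 to $\nu$ with $k=m$, and move each atom to the nearest eigenvalue. By (2) and (B), the resulting $\nu^*$ satisfies

$$\|\nu-\nu^*\|_s\le Cb_{m-1}^2+o(n^{-1/2})=o(n^{-1/2}).$$

Give each atom to a single index $j$. By Corollary 1 this change has $d\to0$, which settles the case $q=p$. The chosen indices are left fixed from now on, and the others are called irrelevant.

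*The strata.* We want to carry the irrelevant eigenvalues to quadrature nodes along a path on which their moments change linearly. Multiplicities must be integers, so we move the eigenvalues one at a time and let a small set of them correct the error.

Put $k=\lceil\log^2n\rceil$. Let $x_1,\dots,x_k$ be the zeros of the $k$th Chebyshev polynomial of $\Lambda$. Their distances from each other and from the endpoints are at least $k^{-2}/C$. The corresponding Lagrange polynomials are bounded by 2 on $\Lambda$, so by Markov's inequality their derivatives are $O(k^2)$. Let $\psi(\lambda)\in\mathbb R^k$ be the vector of their primitives vanishing at $a$.

By (B) we can choose, for each $i$, a group of $k^6$ irrelevant eigenvalues within $k^{-4}$ of $x_i$. Call these the controls. Shifting group $i$ by $\xi_i$, with $\|\xi\|_\infty\le k^{-4}$, keeps the controls in $\Lambda$ and changes $\sum_j\psi(\lambda_j)$ by $k^6\Psi(\xi)$, say. The Jacobian of $\Psi$ differs from the identity by $O(k^{-2})$ in each entry. By the contraction principle, $\Psi$ has a 2-Lipschitz inverse, in the maximum norm, on the cube of radius $k^{-4}/2$. The controls can therefore produce any change of maximum norm at most $k^2/2$.

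Let $\omega$ be the counting measure of the remaining $p_1$ irrelevant eigenvalues. Lemma 2 gives an $\omega^*$ with at most $q_1=\lfloor(2+\epsilon/2)\ell_n\rfloor$ atoms and

$$\|\omega-\omega^*\|_s\le Cp\,b_{q_1-1}^2\le n^{-\delta}\tag{3}$$

for some $\delta>0$. Assign to each of these eigenvalues a target $\lambda_j^*$ among the atoms, so that the number assigned to an atom is within 1 of its weight. The vectors $\psi(\lambda_j^*)-\psi(\lambda_j)$ are bounded in the maximum norm, and their sum is within $O(q_1)$ of $\Delta=\int\psi\,d(\omega^*-\omega)$.

The Steinitz lemma says that vectors of norm at most 1 in a $k$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $k$ (Grinberg and Sevast'yanov, 1980). Apply it to our vectors after subtracting their mean. In the resulting order, move each eigenvalue linearly to its target during a time $1/p_1$. At time $v$ the accumulated change of $\sum_j\psi(\lambda_j)$ is $v\Delta+O(k)$. Let the controls cancel the term $O(k)$.

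The whole path has length $O(kp)$. For every polynomial $f$ of degree less than $k$, with primitive $F$, we have almost everywhere

$$\sum_j\dot\lambda_jf(\lambda_j)=\int F\,d(\omega^*-\omega).\tag{4}$$

By (3) and (4), each fixed power sum of the eigenvalues changes by $o(1)$. This gives condition (i) of Proposition 1, and (ii) and (iii) are clear. Polynomial approximation in (4) gives

$$\Big\|\sum_j\dot\lambda_j\delta_{\lambda_j}\Big\|_s\le Cn^{-\delta}+C\rho_0^k\Big(p+\sum_j|\dot\lambda_j|\Big).$$

So the distance between the endpoints tends to zero.

*The controls.* These may still occupy $k^7$ different values. Let $k_1$ be an odd integer with $k_1\sim\sqrt{\log n}$. As long as the controls have more than $k_1$ values, choose values $t_0<\dots<t_{k_1}$ among them, with multiplicities $n_i$, and let

$$\dot t_i=-\Big\{n_i\prod_{l\ne i}(t_i-t_l)\Big\}^{-1}.$$

Each $t_i$ moves monotonically with speed bounded below, and the two extreme values move inwards. Hence two values meet in finite time, and we merge them. After at most $k^7$ such moves, of total length $O(k^{14})$, at most $k_1$ values remain.

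During a move, $\sum_in_i\dot t_if(t_i)$ is minus a divided difference of order $k_1$. It therefore vanishes for polynomials of degree less than $k_1$. Proposition 1 bounds the total distance by

$$C\log n\cdot\rho_0^{k_1}k^{14}+O(n^{-\infty}),$$

which tends to zero. The irrelevant eigenvalues now take at most $q_1+k_1\le q$ values. ∎

## 5 The lower bound.

For a measure $\omega$ on the real line write $\hat\omega(z)=\int(\lambda-z)^{-1}d\omega(\lambda)$. Put

$$\mathcal O=\{z:\mathrm{Im}\,z>0,\ h(z)<1\},\qquad \omega_1=\nu+\sigma^2\delta_0,\qquad \omega_2=n^{-1}\sum_j\lambda_j\delta_{\lambda_j}.$$

**Proposition 2.**

*Let $\theta$ satisfy (A), and let $\theta^*$ be any sequence with $\limsup d(\theta,\theta^*)<1$. Then $\|\Sigma^*\|$ and the mass of $\omega_1^*$ are bounded. Moreover, uniformly on compact subsets of $\mathcal O$,*

$$\hat\omega_1-\hat\omega_1^*=O(n^{-1/2}),\qquad \hat\omega_2-\hat\omega_2^*=O(n^{-1}).$$

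**Proof.**

Under $\theta$, both $\|K\|/n$ and $\|y\|^2/n$ are below a constant with probability tending to one. Since $\|K\|\ge\lambda_j\|Z_j\|^2$ and $\mathrm{Var}(y)$ is the mass of $\omega_1$, the first assertion follows.

The next calculations hold under either parameter, uniformly for $\zeta$ in a compact subset of the upper half-plane. Put $G=(K/n-\zeta I)^{-1}$ and $g=E\,\mathrm{tr}\,G/n$. The gradient of $\mathrm{tr}\,G$ with respect to $Z_j$ is $-2\lambda_jG^2Z_j/n$, so the Gaussian Poincaré inequality gives

$$E|\mathrm{tr}\,G/n-g|^2\le Cn^{-2}.\tag{5}$$

Set $\lambda_0=0$ and $\alpha_0=\sigma$. Let $G_j$ be the resolvent with term $j$ removed from $K$, and put $g_j=Z_j'G_jZ_j/n$. Since $|\mathrm{tr}\,G-\mathrm{tr}\,G_j|\le1/\mathrm{Im}\,\zeta$, we have $|Eg_j-g|\le C/n$ and $E|g_j-g|^2\le C/n$. Both $\zeta g_j$ and $\zeta g$ have non-negative imaginary part. Hence $|1+\lambda g_j|$ and $|1+\lambda g|$ are at least $\mathrm{Im}\,\zeta/|\zeta|$ for $\lambda\ge0$.

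Now $GZ_j=G_jZ_j/(1+\lambda_jg_j)$, so

$$\frac{Z_j'GZ_j}{n}=\frac{g}{1+\lambda_jg}+\frac{g_j-g}{(1+\lambda_jg)^2}-\frac{\lambda_j(g_j-g)^2}{(1+\lambda_jg)^2(1+\lambda_jg_j)}.$$

Inserting this in $\mathrm{tr}(GK)/n=n+\zeta\,\mathrm{tr}\,G$ and taking expectations, we get

$$1+\zeta g=\int\frac{g\,d\omega_2}{1+\lambda g}+O(n^{-1}).\tag{6}$$

The same formula for $GZ_j$ shows that $|Z_j'GZ_j/n-g/(1+\lambda_jg)|\le C|g_j-g|$, and that $E|Z_i'GZ_j/n|^2\le C/n$ for $i\ne j$. The terms $Z_i'GZ_j$ with $i<j$ are orthogonal, because $G$ is unchanged when a $Z_j$ changes sign. Expanding $y$ by (1) therefore gives

$$E\Big|\frac{y'Gy}{n}-\int\frac{g\,d\omega_1}{1+\lambda g}\Big|^2\le\frac Cn.\tag{7}$$

If $d$ stays below 1, Chebyshev's inequality shows that the centres in (5) under $\theta$ and $\theta^*$ differ by $O(n^{-1})$, and those in (7) by $O(n^{-1/2})$. We may thus replace $g^*$ by $g$ in (6) and (7) at a cost $O(n^{-1})$. Since $g/(1+\lambda g)=1/(\lambda-z)$ for $z=-1/g$, the required bounds hold at the points $z=-1/g(\zeta)$.

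It remains to show that these points cover a given compact subset of $\mathcal O$. By the Marchenko–Pastur theorem (Silverstein and Bai, 1995), $g(\zeta)$ converges to the unique $g_0$ in the upper half-plane satisfying

$$\zeta=-\frac1{g_0}+c\int\frac{\lambda\,dH}{1+\lambda g_0}.$$

The convergence is locally uniform by Vitali's theorem. For $z\in\mathcal O$ put $\zeta(z)=z+c\int\lambda z(z-\lambda)^{-1}dH$. Then $\mathrm{Im}\,\zeta(z)=(1-h(z))\,\mathrm{Im}\,z>0$, and uniqueness gives $g_0(\zeta(z))=-1/z$. So $-1/g(\zeta(z))\to z$ locally uniformly on $\mathcal O$, and Rouché's theorem completes the proof. ∎

**Lemma 3.**

*Let $\omega$ and $\omega^*$ be sequences of positive measures on the line, of bounded mass. Suppose that $\omega$ has the property in (C), that $\omega^*$ consists of at most $k$ atoms, and that $|\hat\omega-\hat\omega^*|\le n^{-\gamma+o(1)}$ on each compact subset of $\mathcal O$, where $\gamma>0$. Then $\liminf k/\log n\ge\gamma/(2\mu)$.*

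**Proof.**

We may assume $k\le C\log n$. Fix $s<1$. Let $\Gamma$ be the inverse image under $\phi_s$ of a circle about 0, large enough for $\Gamma$ to surround $\{h\ge1\}$. It meets the real axis at right angles in two points $x_-<x_+$.

Put $\chi(z)=c_1(z-x_-)(x_+-z)$, with $c_1>0$ chosen so that $|\chi|\le1$ on $\Gamma$. Let $B$ be the real Blaschke product whose zeros are the images of the atoms of $\omega^*$ in $(x_-,x_+)$. For fixed $\delta>0$ put

$$f(z)=B(\phi_s(z))^2\chi(z)^N,\qquad N=\lceil\delta\log n\rceil.$$

On $(x_-,x_+)$, $f$ is non-negative and vanishes at the atoms of $\omega^*$. Cauchy's formula gives

$$\int_\Lambda f\,d\omega\le\frac1{2\pi}\int_\Gamma|f|\,|\hat\omega-\hat\omega^*|\,|dz|.\tag{8}$$

On $\Gamma$ we have $|\chi|\le C|\mathrm{Im}\,z|$ and $|\hat\omega-\hat\omega^*|\le C/|\mathrm{Im}\,z|$. The arcs with $|\mathrm{Im}\,z|\le\eta$ thus contribute at most $C(C\eta)^{N-1}$, which is below $n^{-\gamma}$ for a small fixed $\eta$. The hypothesis and complex conjugation cover the rest of $\Gamma$. So the right side of (8) is at most $n^{-\gamma+o(1)}$.

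By (2), $|B|\ge e^{-k\mu_s}$ at some point of $[0,r_s]$. Take a subinterval of length $1/\log n$ containing this point. The denominator of $B$ has logarithmic derivative $O(k)$ there, so it varies by a bounded factor. By Markov's inequality, the numerator is at least half its maximum in absolute value on a further subinterval of length $(\log n)^{-3}/C$. Hence (C) shows that the left side of (8) is at least

$$e^{-2k\mu_s}\,(\min_\Lambda\chi)^N\,n^{-o(1)}.$$

Compare the two bounds, let $\delta\to0$, and then let $s\to1$. ∎

**Proof of Theorem 1(b).**

Suppose that $d$ stays below 1 along a subsequence. The measure $\omega_1^*$ has at most $m+1$ atoms. Proposition 2 and Lemma 3, with $\gamma=1/2$, give $m\ge(1-o(1))\ell_n$.

Deleting the $m$ exceptional indices from $\omega_2^*$ leaves at most $q$ atoms and changes its transform by $O(m/n)$ on compact subsets of $\mathcal O$. If $m\le n^{o(1)}$, Lemma 3 with $\gamma=1$ gives $q\ge(2-o(1))\ell_n$. In both cases the hypothesis is contradicted. ∎

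## 6 Consequences for regression methods; relation to earlier work.

In the situation of Theorem 1(a), the reduced model cannot be checked. Take any test of the hypothesis that the type is $(m,q)$, and average it over the group. This shows that its power, averaged over the orbit of $\theta$, exceeds its level by at most $o(1)$. Likewise, the likelihood ratio of the maximal invariant between the true and the reduced orbit tends to 1 in probability.

There is a corresponding limit for prediction, with loss $(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)$.

**Corollary 2.**

*Fix $A,\epsilon>0$. Let $\mathcal P$ consist of all parameters, in any orientation, with given eigenvalues and $\sigma^2$ satisfying (A), and with $\beta'\Sigma\beta\le\tau$. Let $\mathcal P_m$ be its PLS submodel with at most $m$ relevant components, where $m\ge(4A+2+\epsilon)\ell_n$.*

*For large $n$, each $\theta\in\mathcal P$ has a counterpart $\theta^*\in\mathcal P_m$ such that every equivariant estimator with $\|\hat\beta\|^2\le4\tau/a$ has risks at $\theta$ and $\theta^*$ differing by at most $n^{-A}$. The minimax risks over $\mathcal P$ and $\mathcal P_m$, among all estimators, also differ by at most $n^{-A}$.*

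**Proof.**

Use the second part of Lemma 2 with $k=\lfloor m/2\rfloor$, and Corollary 1 with $n+1$ units. For $s$ near 1 this gives $d\le n^{-A-\delta}$ for some $\delta>0$, uniformly in $\theta$.

The error $e$ in predicting the last unit from the others is an invariant statistic, and $Ee^2$ equals $\sigma^2$ plus the risk. Conditionally on the first $n$ units, $e$ is normal with mean zero and bounded variance. Truncating $e^2$ at $\log^2n$ therefore changes its expectation by $O(n^{-\infty})$, and the first statement follows.

For the second, replace an arbitrary estimate by zero whenever $a\|\hat\beta\|^2>4\tau$. This cannot increase the loss. Then average over the group, which by convexity does not increase the maximal risk on $\mathcal P_m$, and apply the first statement. ∎

The closest statistical results appear to be those of Kong and Valiant and of Lu. Kong and Valiant (2017, 2018) estimate moments of $H_n$ and $\nu$, and the second paper gives lower bounds for estimating $\sigma^2$ when $n$ is a fractional power of $p$. Lu (2026) finds the minimax rate for one linear functional of $\beta$ when $p/n>1$. His exponent is a harmonic measure in a slit disc, and his estimator recovers a Cauchy transform from resolvents, much as in Proposition 2. These lower bounds concern a scalar quantity in the worst case. Theorem 1 concerns the whole distribution of the maximal invariant, at each parameter satisfying its conditions, and for any limit of $p/n$. For a single weak spike added to $\Sigma=I$, contiguity of the eigenvalue distributions was proved by Onatski, Moreira and Hallin (2013).

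Several ideas used here come from other fields. Polyanskiy and Wu (2020) ask how many components of a normal mixture are statistically visible, and obtain the order $\log n$ for subgaussian mixing distributions. Moment matching by Carathéodory's theorem is standard in that area (Ghosal and van der Vaart, 2001). The rate $e^{-2k\mu}$ behind Lemmas 2 and 3 is that of Gonchar (1978) for rational approximation of Cauchy transforms. Regions like $D$ occur in Silverstein and Choi (1995) and Biane (1997). Merging points while preserving power sums belongs to the theory of Vandermonde mappings (Arnold, 1986). Proposition 1 is the step which turns approximation in $D$ into statistical indistinguishability.

## 7 Final remarks.

Under (A)–(C), the PLS assumption can be contradicted by invariant statistics up to about $\ell_n$ components, and no further. For the remaining strata the limit is $2\ell_n$, because the spectrum is observed with the square of the error with which the signal is observed. Our construction gives the relevant components strata of their own. If all strata are counted together, the theorem places the required number between $(2-o(1))\ell_n$ and $(3+o(1))\ell_n$.

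The result does not say how many components an algorithm should fit, since a model that can be rejected may still predict well. Multinormality and a bounded condition number are used throughout, and we make no claim without them.

## References.

Arnold, V.I. (1986). Hyperbolic polynomials and Vandermonde mappings. *Funct. Anal. Appl.* **20**, 125–127.

Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.* **106**, 167–177.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33**, 1643–1697.

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* **46**, 705–718.

Cook, R.D., Helland, I.S. and Su, Z. (2013). Envelopes and partial least squares regression. *J. Roy. Statist. Soc. B* **75**, 851–877.

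Fisher, S.D. and Micchelli, C.A. (1980). The $n$-width of sets of analytic functions. *Duke Math. J.* **47**, 789–801.

Ghosal, S. and van der Vaart, A.W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29**, 1233–1263.

Gonchar, A.A. (1978). On the speed of rational approximation of some analytic functions. *Math. USSR Sbornik* **34**, 131–145.

Grinberg, V.S. and Sevast'yanov, S.V. (1980). Value of the Steinitz constant. *Funct. Anal. Appl.* **14**, 125–126.

Helland, I.S. (1990). Partial least squares regression and statistical models. *Scand. J. Statist.* **17**, 97–114.

Helland, I.S. (n.d.). Approaching regression methods through symmetry arguments. Manuscript, Department of Mathematics, University of Oslo.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247.

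Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Onatski, A., Moreira, M.J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**, 1204–1231.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Silverstein, J.W. and Bai, Z.D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* **54**, 175–192.

Silverstein, J.W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* **54**, 295–309.

Tsuji, M. (1959). *Potential Theory in Modern Function Theory.* Maruzen, Tokyo.

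## Appendix 1: Proof of Proposition 1.

For $T$ positive semidefinite and $t\in\mathbb R^n$, put

$$\mathcal E=\exp(-\tfrac12\mathrm{tr}\,TK+\mathrm it'y),\qquad R_j=(I+\lambda_jT)^{-1}.$$

From (1),

$$\Phi=E\mathcal E=e^{-\sigma^2t't/2}\prod_{j=1}^p(\det R_j)^{1/2}\exp(-\tfrac12\alpha_j^2\,t'R_jt).\tag{9}$$

This transform determines a finite complex measure on the space of $(K,y)$. We shall find a random variable $\mathcal S_v$, not depending on $(T,t)$, such that $\dot\Phi=E(\mathcal S_v\mathcal E)$. The difference between the two endpoint distributions is then the measure $\int_0^1E[\mathcal S_v1\{(K,y)\in\cdot\}]\,dv$, and so

$$d\le\int_0^1E|\mathcal S_v|\,dv.\tag{10}$$

Fix $v$, and let $J$ be the set of indices with $\alpha_j=\dot\alpha_j=\dot\lambda_j=0$. Put

$$L=\lceil\log^2n\rceil,\qquad U_j=I-R_j=\lambda_jTR_j,\qquad W_j=I-Z_jZ_j'.$$

**A norm for polynomials.** Consider polynomials $P=\sum_Mc_M\prod_{i\in M}u_i$, where $M$ runs over subsets of $J$ with at most $2L$ elements. Define

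$$N(P)^2=\sum_M|c_M|^2\,n^{|M|}/|M|!.$$

Let $P(U)$ be the result of substituting the commuting matrices $U_i$. Let $P(W)=\sum_Mc_MW_M$, where $W_M$ is the product of the $W_i$, $i\in M$, averaged over all orderings. With $\|\cdot\|_F$ the Frobenius norm, we claim that

$$E\|P(W)\|_F^2\le2nN(P)^2,\qquad E|\mathrm{tr}\,P(W)|^2\le8LN(P)^2,\tag{11}$$

where the second inequality requires $c_\emptyset=0$.

Different $W_M$ are orthogonal, so it is enough to treat $M=\{1,\dots,l\}$. The entries of each $W_i$ have mean zero and satisfy

$$E(W_{xy}W_{zw})=\delta_{xz}\delta_{yw}+\delta_{xw}\delta_{yz}.$$

Thus $l!\,E\|W_M\|_F^2$ is the number of ways to choose a walk of $l$ steps on $\{1,\dots,n\}$, together with an ordering and a direction of its steps which again form a walk with the same start and finish.

Attach a loose end at the start and at the finish. A vertex $x$ visited $d_x$ times then carries $2d_x$ ends of steps. The second walk pairs these ends at each vertex, and it is determined by the pairings. The number is therefore at most

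$$\sum_{\text{walks}}\prod_x(2d_x-1)!!=E(\chi_n^2)^{l+1}=n(n+2)\cdots(n+2l)\le2n^{l+1}.$$

For $l!\,E(\mathrm{tr}\,W_M)^2$ both walks are closed. The second is determined by the pairings and by its first directed step, so the number is at most $2l\,E(\chi_n^2)^l\le4ln^l$. This proves (11).

**An expansion of the resolvent.** For distinct $i_1,\dots,i_L\in J$ and $z\in\mathbb C$, put

$$e(z)=\prod_{l=1}^L\Big(1-\frac z{\lambda_{i_l}}\Big)u_{i_l},\qquad f(z)=\sum_{l=1}^L(1-u_{i_l})\prod_{k<l}\Big(1-\frac z{\lambda_{i_k}}\Big)u_{i_k}.$$

Define $\tilde f$ like $f$, with $1-u_{i_l}$ replaced by $u_{i_l}/\lambda_{i_l}$. Since $(I+zT)R_i=I-(1-z/\lambda_i)U_i$, the sum telescopes. After substituting $U$ we have $(I+zT)f=I-e$ and $\tilde f=Tf$. It follows, still after substitution, that

$$R_j=f(\lambda_j)+e(\lambda_j)R_j,\qquad f_1-f_2=f_1e_2-e_1f_2,\tag{12}$$

where the subscripts 1 and 2 refer to any two index sequences.

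We now choose the sequences at random. For $z_0\in D$, monotone convergence gives an $\eta>0$ with

$$c\int\lambda^2(|\lambda-z_0|+\eta)^{-2}dH>1+2\eta.$$

By (i) and (ii), the numbers $\lambda_i^2(|\lambda_i-z_0|+\eta)^{-2}$, $i\in J$, have sum at least $(1+\eta)n$. Normalize them to probabilities $\pi_i$. Then $\pi_i\le C/n$, and

$$n\sum_{i\in J}\pi_i^2\,|1-z/\lambda_i|^2\le(1+\eta)^{-1}\qquad\text{for }|z-z_0|\le\eta.\tag{13}$$

This is where the region $D$ enters.

Let $\mathcal D$ be an open neighbourhood of the closure of $D_s$, with compact closure in $D$. Cover that closure by finitely many open discs $V_\kappa$ of the kind just found. The discs do not depend on $n$ or $v$. Let $\rho<1$ be such that the right side of (13) is at most $\rho^2$ for all of them.

For each disc draw $L$ indices independently from its probabilities. Condition on all the drawn indices being distinct, an event of probability $1-O(L^2/n)\ge1/2$. Denote the resulting polynomials by $e_\kappa,f_\kappa$, and the conditional average by $\langle\cdot\rangle$.

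The conditional probability of given indices in given positions is at most twice the product of their probabilities. Consider a product of $l$ factors $(1-z/\lambda_i)u_i$, taken from distinct positions belonging to discs which contain $z$. By (13) and the Cauchy–Schwarz inequality over the $l!$ orderings, its average has norm $N$ at most $2\rho^l$. One further factor $1-u_i$ or $u_i/\lambda_i$ multiplies this bound by at most $C$. Therefore, for $z$ in the discs concerned and $\kappa\ne\iota$,

$$N\langle f_\kappa\rangle\le C,\qquad N\langle e_\kappa\rangle\le2\rho^L,\qquad N\langle f_\kappa e_\iota\rangle\le C\rho^L.\tag{14}$$

The same holds with $\tilde f$ in place of $f$.

**Joining the discs.** Take smooth functions $\chi_\kappa$ with compact support in $V_\kappa$ and with sum 1 on $\mathcal D$. Put

$$F(z)=\sum_\kappa\chi_\kappa(z)\langle f_\kappa(z)\rangle,\qquad P_j=\sum_\kappa\chi_\kappa(\lambda_j)\langle e_\kappa(\lambda_j)\rangle.$$

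Define

$$\Xi=\sum_\kappa\bar\partial\chi_\kappa\,\langle f_\kappa\rangle\ \text{ outside }\mathcal D,\qquad \Xi=\sum_{\kappa\ne\iota}\chi_\iota\,\bar\partial\chi_\kappa\,\langle f_\kappa e_\iota-e_\kappa f_\iota\rangle\ \text{ in }\mathcal D.$$

In $\mathcal D$ we have $\sum_\kappa\bar\partial\chi_\kappa=0$. So by (12), $\Xi$ and $\bar\partial F$ agree everywhere after substitution of $U$.

For $\omega=\sum_jw_j\delta_{\lambda_j}$ put $P_\omega=\pi^{-1}\int\hat\omega(z)\,\Xi(z)$, the integral being with respect to area. Define $\tilde P_\omega$ in the same way from $\tilde f$; it has no constant term. The Cauchy–Pompeiu formula $F(\lambda)=\pi^{-1}\int\bar\partial F(z)/(\lambda-z)$ and (12) give

$$\begin{aligned}\sum_jw_jR_j&=P_\omega(U)+\sum_jw_jP_j(U)R_j,\\ \sum_jw_jTR_j&=\tilde P_\omega(U)+\sum_jw_jP_j(U)U_j/\lambda_j.\end{aligned}\tag{15}$$

Outside $\mathcal D$ we have $|\hat\omega|\le C\|\omega\|_s$, while the integral of $|\hat\omega|$ over $\mathcal D$ is at most $C\sum|w_j|$. By (14),

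$$N(P_\omega)+N(\tilde P_\omega)\le C\|\omega\|_s+C\rho^L\sum_j|w_j|,\qquad N(P_j)\le C\rho^L.\tag{16}$$

**The variable $\mathcal S_v$.** Write $Y\to Y^\circ$ when $E(Y\mathcal E)=Y^\circ\Phi$. Completing the square gives

$$Z_0\to\mathrm i\sigma t,\qquad W_0\to\sigma^2tt',\qquad Z_j\to\mathrm i\alpha_jR_jt,$$

and $W_j\to U_j$ whenever $\alpha_j=0$. By independence, the rule is multiplicative over distinct indices. In particular $P(W)\to P(U)$.

Put $\omega=\sum_j2\alpha_j\dot\alpha_j\delta_{\lambda_j}$ and $\upsilon=\sum_j\dot\lambda_j\delta_{\lambda_j}$. By (9) and (ii),

$$\dot\Phi/\Phi=-\sum_j\alpha_j\dot\alpha_j\,t'R_jt-\tfrac12\sum_j\dot\lambda_j\,\mathrm{tr}\,TR_j.$$

Hence (15) shows that $\mathcal S_v\to\dot\Phi/\Phi$ for

$$\begin{aligned}\mathcal S_v={}&-\frac{\mathrm{tr}\{P_\omega(W)W_0\}}{2\sigma^2}-\frac{\mathrm{tr}\,\tilde P_\upsilon(W)}2\\&+\sum_{j\notin J}\Big[\frac{\dot\alpha_j}\sigma Z_0'P_j(W)Z_j-\frac{\dot\lambda_j}{2\lambda_j}\mathrm{tr}\{P_j(W)W_j\}\Big].\end{aligned}$$

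For a fixed matrix $Y$ we have $E|\mathrm{tr}\,YW_j|^2\le2\|Y\|_F^2$, and $E|Z_0'YZ_j|^2=\|Y\|_F^2$ when $j\ne0$. Condition on the $Z_i$, $i\in J$, and use (11) and (16). This gives

$$E|\mathcal S_v|\le C\sqrt n\,\|\omega\|_s+C\sqrt L\,\|\upsilon\|_s+C\sqrt n\,\rho^L\sum_j(|\dot\alpha_j|+|\dot\lambda_j|).$$

Since $\rho^L=O(n^{-\infty})$, the proposition follows from (10) and (iii). ∎

## Appendix 2: Proof of Lemma 1.

Fix an integer $k\ge6(A+1)$, and divide $\Lambda$ into $O(n^{2/3})$ intervals of length at most $n^{-2/3}$. Suppose that one interval contains a set $M$ of $k+1$ indices with $\alpha_j>0$. By linear dependence, the weights $\alpha_j^2$, $j\in M$, can be replaced by non-negative weights $\alpha_j^{*2}$, one of them zero, without changing $\sum_M\alpha_j^2\lambda_j^l$ for $0\le l<k$.

After at most $p$ such steps, each interval has at most $k$ non-zero weights. Taylor's formula in each interval gives $\|\nu-\nu^*\|_s\le Cn^{-2k/3}$. It remains to show that a single step has $d\le Cn^{-k/6}$.

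Let $\bar\lambda$ be a point of the interval, and put $\lambda_j(u)=\bar\lambda+u(\lambda_j-\bar\lambda)$ for $j\in M$. The $k+2$ columns

$$\sqrt{\lambda_j(u)}\,Z_j\quad(j\in M),\qquad \sigma Z_0+\sum_M\alpha_jZ_j$$

have independent normal rows, with covariance matrix $\Omega(u)$, say. The eigenvalues of $\Omega(0)$ are bounded above and away from zero. The matrix $\Omega(u)$ extends analytically to complex $|u|\le n^{1/6}$, where it differs from $\Omega(0)$ by $O(n^{-1/2})$.

Write $\Omega(u)^{-1}=Y_1+\mathrm iY_2$ with $Y_1,Y_2$ real. The analytically continued normal density has $L^1$ norm

$$\det\{I+(Y_1^{-1/2}Y_2Y_1^{-1/2})^2\}^{1/4}\le e^{C/n}.$$

For $n$ rows the norm is thus bounded. The statistic $(K,y)$ is a fixed function of these rows and of the remaining, independent, columns. Its distribution therefore extends to an analytic family of complex measures $\Pi_u$ of bounded total variation. Define $\Pi_u^*$ in the same way from the new weights.

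The matched moments give

$$\sum_M(\alpha_j^2-\alpha_j^{*2})(I+\lambda_j(u)T)^{-1}=O(u^k)\qquad\text{as }u\to0.$$

By (9), the Taylor coefficients of $\Pi_u-\Pi_u^*$ of order less than $k$ have zero transform, and so they vanish. Schwarz's lemma now bounds the total variation of $\Pi_1-\Pi_1^*$ by $Cn^{-k/6}$. Summing over the steps gives $d=O(n^{1-k/6})=O(n^{-A})$. ∎
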